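# Percentile Optimization for Markov Decision Processes with Non-Gaussian Rewards: The Exact Approximation Threshold

Claude

*Autonomous unpublished manuscript*

The percentile criterion seeks the highest return that a policy can guarantee with probability $1-\epsilon$ over the uncertain parameters of a Markov decision process. Delage and Mannor showed that Gaussian rewards lead to a second order cone program, whereas general rewards make the problem NP-hard. In this paper, the rewards may be any linear image of independent factors, modulated by a fixed number of latent variables with an arbitrary joint law. Subject to a uniform tail condition, the factors may be skewed, discrete or heavy-tailed. For every fixed $\delta>0$, polynomially many convex programs yield a policy that reaches the optimal $\epsilon$-percentile with failure probability at most $2\epsilon+\delta$ when the factors have finite variance, and at most $\frac{p}{p-1}\epsilon+\delta$ when they have power tails of index $p\in(1,2)$. Improving either constant is NP-hard. For symmetric unimodal factors around a fixed center, the failure probability is at most $\epsilon+\delta$.

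*Subject classifications:* Dynamic programming: Markov, finite state. Programming: stochastic. Analysis of algorithms: computational complexity.

## 1. Introduction

The rewards of a Markov decision process (MDP) are seldom known exactly, and what is known about them is often far from Gaussian. Consider an operator who plans the maintenance of a fleet of turbines. A mean repair cost estimated from a few invoices has a Student posterior. A warranty claim is either honored or refused. The cost of an outage is skewed and heavy-tailed, and all costs may depend on which market regime prevails. The operator wants a policy whose return exceeds a stated level with 99% confidence, and wants this level to be as high as possible.

Delage and Mannor (2010) formalized this goal as the percentile criterion. Their Theorem 1 reduces it to a second order cone program when the rewards are Gaussian and the risk level $\epsilon$ is at most $1/2$. Their Theorem 3 shows that it is NP-hard for correlated discrete rewards. Exact convex formulations also exist for radial distributions (Calafiore and El Ghaoui 2006) and for symmetric log-concave ones (Lagoa et al. 2005).

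For other distributions, the literature mostly offers bounds or integer programs. Nguyen et al. (2022) treat distributionally robust versions, and Varagapriya et al. (2025) derive convex approximations from probability inequalities. Roy et al. (2026) give convex upper and lower bounds for mixtures of elliptical laws and for normal mean-variance mixtures. Dey et al. (2025) handle Gaussian mixtures to any accuracy by mixed-binary programming.

The standard convex approximation, conditional value-at-risk (see Nemirovski and Shapiro 2006), can fail completely. Suppose that one action pays $0$, while another pays $1$ with probability $1-\epsilon$ and $-1/\epsilon$ otherwise. The second action has negative mean. Conditional value-at-risk at every level therefore selects the first, which never reaches the optimal percentile of $1$.

In this paper we ask for a policy that reaches the true optimal $\epsilon$-percentile, and we determine how small its failure probability can be made in polynomial time. The answer depends neither on the size of the MDP nor on the discount factor.

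| Factors driving the rewards | Failure probability achieved | NP-hard below |
|---|---|---|
| Symmetric and unimodal, fixed center, $\epsilon<1/2$ | $\epsilon+\delta$ | not applicable |
| Finite variance, any shape | $2\epsilon+\delta$ | $2\epsilon$ |
| Power tails of index $p\in(1,2)$ | $\frac{p}{p-1}\epsilon+\delta$ | $\min\{1,\frac{p}{p-1}\epsilon\}$ |

The second row includes normal mean-variance mixtures and Gaussian mixtures with a fixed number of components. We know of no earlier polynomial-time guarantee of this kind for these models.

The closest work in method is that of Daskalakis et al. (2014) on distributed storage and of De (2018) on stochastic knapsack. We borrow from them the idea of treating a few large terms exactly and the others through a limit theorem. Their feasible sets are simple enough for dynamic programming to control the variance of the small terms. Over the policies of an MDP, a convex program can only bound that variance from above. We compute what this one-sided relaxation costs, for Gaussian and for stable limits, and we prove that the cost is unavoidable.

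Section 2 describes the model. Section 3 reduces the problem to convex programs and bounds the running time. Section 4 gives the matching hardness result and shows that the tail condition cannot be dropped.

## 2. Background

### 2.1. The chance constrained MDP problem

The MDP has finite state and action sets $S$ and $A$, known transition probabilities $P(s,a,s')$, an initial distribution $q$ and a discount factor $\alpha\in(0,1)$. The reward vector $\tilde r\in\mathbb R^{S}$ is drawn once and then stays fixed. A stationary randomized policy $\pi$ has return

$$R(\pi)=\mathbb E\Big(\sum_{t\ge0}\alpha^t\tilde r(s_t)\ \Big|\ \tilde r,\ s_0\sim q,\ \pi\Big)=v_\pi^\top\tilde r,$$

where $v_\pi$ is its discounted state occupancy. The vectors $v_\pi$ are exactly those $v$ for which some $\rho$ satisfies

$$\rho\ge0,\qquad v(s')=\sum_a\rho(s',a)=q(s')+\alpha\sum_{s,a}\rho(s,a)P(s,a,s')\quad\forall s'\in S. \tag{1}$$

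A policy is recovered as $\pi(s,a)=\rho(s,a)/v(s)$, with an arbitrary choice where $v(s)=0$ (Puterman 1994). The percentile performance and its optimum are

$$\mathcal Y(\pi,\epsilon)=\max\{y:\ \mathbb P(R(\pi)<y)\le\epsilon\},\qquad y^*(\epsilon)=\sup_\pi\mathcal Y(\pi,\epsilon).$$

### 2.2. Stable distributions

We write $\boldsymbol\pi=3.14\ldots$ in bold to distinguish it from a policy. Up to scale, a centered stable variable $Z$ of index $p\in(1,2]$ has characteristic function

$$\mathbb E e^{itZ}=\exp\Big(-\frac{t^pe^{-ipb}}{\cos(pb)}\Big)\quad(t>0),\qquad |b|\le\frac{\boldsymbol\pi}{p}-\frac{\boldsymbol\pi}{2}. \tag{2}$$

It has a density, and $\mathbb P(Z>0)=\frac12+\frac b{\boldsymbol\pi}$ (Zolotarev 1986). With this normalization $|\mathbb Ee^{itZ}|=e^{-|t|^p}$, and $p=2$ gives $\mathcal N(0,2)$. Replacing $Z$ by $-Z$ changes the sign of $b$. If $Z'$ is an independent copy of $Z$, then

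$$cZ+c'Z'\overset{d}{=}(c^p+c'^p)^{1/p}Z\qquad(c,c'\ge0). \tag{3}$$

**DEFINITION 1.** Let $\omega:[0,1]\to[0,\infty)$ be nondecreasing, with $\omega(t)\to0$ as $t\to0$. The class $\mathcal D(Z,\omega)$ consists of the random variables $\xi$ such that

$$|\mathbb Ee^{it\xi}-\mathbb Ee^{itZ}|\le|t|^p\,\omega(|t|)\qquad\text{for }|t|\le1.$$

This condition requires no density, symmetry or unimodality. It holds in the following cases.

- **Bounded moments.** Suppose $\xi$ has mean $0$, variance $2$ and $\mathbb E|\xi|^{2+c}\le\beta$ with $c\in(0,1]$. Taylor's formula gives the condition with $Z$ Gaussian and $\omega(t)=(\beta+1)t^c$.
- **Finite variance.** Any finite collection of nondegenerate laws with finite variance has a common $\omega$ after centering and scaling, again with $Z$ Gaussian.
- **Power tails.** Suppose $z^p\,\mathbb P(\pm\xi>z)\to c_\pm$ as $z\to\infty$, with $c_++c_->0$ and $p\in(1,2)$. After centering and scaling, the condition holds for some $\omega$ and some $Z$ of index $p$ (Ibragimov and Linnik 1971, Section 2.6). Here $b=0$ if $c_+=c_-$, and $|b|$ is maximal if $c_+c_-=0$.

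### 2.3. The reward model

**DEFINITION 2.** A *family* $\mathcal F$ is specified by an integer $d$, stable variables $Z_1,\dots,Z_d$ with parameters $(p_l,b_l)$ as in (2), and a function $\omega$ as above. A reward vector belongs to $\mathcal F$ if

$$\tilde r=\sum_{l=1}^d\eta_l\,(\mu_l+B_l\xi_l), \tag{4}$$

where:

- $\mu_l\in\mathbb R^S$ and $B_l\in\mathbb R^{S\times n}$ are arbitrary;
- the *factors* $\xi_{l,i}\in\mathcal D(Z_l,\omega)$, for $l\le d$ and $i\le n$, are mutually independent;
- the *latent vector* $\eta\in\mathbb R^d$ is independent of the factors and has an arbitrary law.

The family is fixed. The MDP, the number $n$, the coefficients and the individual laws belong to the instance. We assume that $\eta$, the factors and the $Z_l$ can be sampled.

With $d=1$ and $\eta=1$, the model is $\tilde r=\mu+B\xi$. Gaussian factors then give every Gaussian reward vector, and a diagonal $B$ gives independent rewards. Taking $\eta$ to be the indicator vector of a random regime gives mixtures of $d$ such models. Taking $\eta=(1,W,\sqrt W)$ gives normal mean-variance mixtures, among them the multivariate Student and generalized hyperbolic laws.

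The constant that governs the problem is

$$\theta=\min_l\ \min\{\mathbb P(Z_l<0),\ \mathbb P(Z_l>0)\}=\frac12-\frac{\max_l|b_l|}{\boldsymbol\pi}. \tag{5}$$

If every $Z_l$ is Gaussian, then $1/\theta=2$. If every index is at least $p$, then $1/\theta\le p/(p-1)$, with equality when some block has one-sided tails of index $p$.

### 2.4. Notation

The Kolmogorov distance is $d_K(X,X')=\sup_y|\mathbb P(X<y)-\mathbb P(X'<y)|$. It does not increase when both variables are multiplied by the same real number, and it is subadditive over sums of independent terms. The concentration function is $Q(X,\lambda)=\sup_z\mathbb P(z\le X\le z+\lambda)$. The characteristic function of $X$ is $\varphi_X$.

## 3. Decision making under non-Gaussian reward uncertainty

The return is a weighted sum of factors, with weights chosen by the policy. We first show that all but a constant number of these weights matter only through a few norms. We then relax those norms to obtain convex programs.

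### 3.1. Two properties of weighted sums

**LEMMA 1.** *For every $Z$, $\omega$ and $\delta'>0$, the following holds for all sufficiently large $k$. Let $n>k$, and let $\xi_1,\dots,\xi_n\in\mathcal D(Z,\omega)$ and copies $Z^{(1)},\dots,Z^{(n)}$ of $Z$ be mutually independent. Let $w\in\mathbb R^n$, and let $I$ be a set of $k$ indices such that $|w_i|\ge|w_j|$ for $i\in I$ and $j\notin I$. Then*

$$d_K\Big(\sum_{i=1}^nw_i\xi_i,\ \ \sum_{i\in I}w_i\xi_i+\sum_{j\notin I}w_jZ^{(j)}\Big)\le\delta'.$$

The required $k$ does not depend on $n$ or $w$. The sum of the small terms need not itself be close to a stable law, because the $k$ large terms smooth out the discrepancy. The proof is in Appendix A.

**LEMMA 2.** *If $\Delta$ is a finite real linear combination of independent copies of $Z_1,\dots,Z_d$, then $\mathbb P(\Delta\le0)\ge\theta$.*

When all $b_l$ vanish, this follows from symmetry. In general, a sum of skewed stable variables of different indices is neither symmetric nor stable. Appendix B treats it by contour integration.

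### 3.2. Reduction to convex programs

Fix $\epsilon\in(0,\frac12]$, $\delta\in(0,\frac12)$ and a rational $\delta_1\in[\theta\delta/8,\theta\delta/4]$. Choose $k$ so that Lemma 1 holds for each $Z_l$ with $\delta'=\delta_1/d$. We may assume $n>k$, by adding zero columns to $B_l$ whose factors are copies of $Z_l$. Put $m=d(k+3)$.

A *head* $I=(I_1,\dots,I_d)$ selects $k$ indices in each block. For an occupancy $v$, let

$$w_l=B_l^\top v,\qquad \tau_l^\pm(v)=\Big(\sum_{j\notin I_l}\max\{\pm w_{l,j},0\}^{p_l}\Big)^{1/p_l}.$$

Each $\tau_l^\pm$ is convex in $v$. It is at most $\bar\sigma-2$, where $\bar\sigma=2+(1-\alpha)^{-1}\sum_{l,s,j}|B_l(s,j)|$.

Let $Z_l'$ be a copy of $Z_l$, with all $Z_l,Z_l'$ independent of each other and of $(\eta,\xi)$. For scales $\sigma=(\sigma_l^\pm)\ge0$, define the surrogate return

$$R_I(v,\sigma)=\sum_{l=1}^d\eta_l\Big(\mu_l^\top v+\sum_{i\in I_l}w_{l,i}\xi_{l,i}+\sigma_l^+Z_l-\sigma_l^-Z_l'\Big)=u(v,\sigma)^\top\Xi_I. \tag{6}$$

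The random vector $\Xi_I\in\mathbb R^m$ lists the quantities $\eta_l$, $(\eta_l\xi_{l,i})_{i\in I_l}$, $\eta_lZ_l$ and $-\eta_lZ_l'$. The coefficient vector $u(v,\sigma)$ is linear in $(v,\sigma)$.

Draw $N$ independent samples of $(\eta,\xi,Z,Z')$, and let $\Xi_I^1,\dots,\Xi_I^N$ be the resulting samples of $\Xi_I$. A *pattern* for $I$ is a set

$$J=\{\nu:\ u^\top\Xi_I^\nu\ge y\},\quad (u,y)\in\mathbb R^{m+1},\qquad\text{such that}\quad |J|\ge(1-\epsilon-2\delta_1)N.$$

Patterns are nonempty. Since $N$ linear forms on $\mathbb R^{m+1}$ have at most $\sum_{i\le m+1}2^i\binom Ni\le(2N+1)^{m+1}$ sign vectors, each head has at most that many patterns. This step is the sample approximation of a chance constraint (see Luedtke and Ahmed 2008), applied in the constant dimension $m$.

For each head $I$, each choice of signs $e_{l,i}\in\{-1,1\}$ for $i\in I_l$, and each pattern $J$, consider the program

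$$
\begin{aligned}
\underset{\rho,\,v,\,\sigma,\,y}{\text{maximize}}\quad&y&&&&\text{(7a)}\\
\text{subject to}\quad&(\rho,v)\text{ satisfies (1)},&&&&\text{(7b)}\\
&e_{l,i}\,w_{l,i}\ge|w_{l,j}|&&\forall l,\ i\in I_l,\ j\notin I_l,&&\text{(7c)}\\
&\tau_l^\pm(v)\le\sigma_l^\pm\le\bar\sigma&&\forall l,&&\text{(7d)}\\
&u(v,\sigma)^\top\Xi_I^\nu\ge y&&\forall\nu\in J.&&\text{(7e)}
\end{aligned}
$$

Problem (7) is convex. It is a second order cone program when every $p_l$ equals $2$.

**THEOREM 1.** *Fix $\mathcal F$, $\epsilon$ and $\delta$. Given an MDP with rewards in $\mathcal F$ and $\gamma\in(0,\frac12)$, take $N=\lceil C\log(n/\gamma)\rceil$ for a sufficiently large constant $C=C(\mathcal F,\delta)$. Let $\hat y$ be the largest optimal value among the at most $(2n)^{dk}(2N+1)^{m+1}$ programs (7), and let $\hat\pi$ be the policy of a solution that attains it. With probability at least $1-\gamma$ over the sample, the following statements hold.*

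*(a) We have*

$$\hat y\ge y^*(\epsilon)\qquad\text{and}\qquad\mathbb P_{\tilde r}\big(R(\hat\pi)<\hat y\big)\le\frac\epsilon\theta+\delta.$$

*(b) Suppose that every factor is symmetric and unimodal about zero. Suppose also that the center $\tilde\mu=\sum_l\eta_l\mu_l$ takes finitely many values, each with probability at least $2(\epsilon+\delta)$. Then*

$$\mathbb P_{\tilde r}\big(R(\hat\pi)<\hat y\big)\le\epsilon+\delta.$$

*Proof of Theorem 1.* We begin with two approximation bounds.

First, suppose that $v$ satisfies (7c). By (3), the stable sum that Lemma 1 substitutes in block $l$ has the law of $\tau_l^+(v)Z_l-\tau_l^-(v)Z_l'$. Condition on $\eta$, apply the lemma to each of the $d$ independent blocks, and average over $\eta$. This gives

$$d_K\big(v^\top\tilde r,\ R_I(v,\tau(v))\big)\le\delta_1. \tag{8}$$

Second, for a class of sets of Vapnik–Chervonenkis dimension $D$, a sample of size $O((D+\log(1/\gamma'))/\delta_1^2)$ estimates all probabilities to within $\delta_1$, except with probability $\gamma'$ (Talagrand 1994). Halfspaces in $\mathbb R^m$ have $D=m+1$. Take $\gamma'=\gamma/n^{dk}$ and a union bound over heads. With probability at least $1-\gamma$,

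$$\Big|\tfrac1N\#\{\nu:\ u^\top\Xi_I^\nu<y\}-\mathbb P(u^\top\Xi_I<y)\Big|\le\delta_1\qquad\text{for all }I,u,y. \tag{9}$$

We assume (9) from now on.

*The value.* Take any policy $\pi$, and set $v=v_\pi$ and $y=\mathcal Y(\pi,\epsilon)$. Let $I_l$ index $k$ entries of $w_l$ of largest absolute value, let $e$ record their signs, and set $\sigma=\tau(v)$. Constraints (7b)–(7d) hold.

By (8), $\mathbb P(R_I(v,\sigma)<y)\le\epsilon+\delta_1$. By (9), the set $\{\nu:u(v,\sigma)^\top\Xi_I^\nu\ge y\}$ is therefore a pattern. Hence $y$ is feasible in one of the programs. Since $\pi$ was arbitrary, $\hat y\ge y^*(\epsilon)$.

*The risk.* Let $(\rho,v,\sigma,y)$ be any feasible point of any of the programs. By (7e) and (9),

$$\mathbb P(R_I(v,\sigma)<y)\le\epsilon+3\delta_1.$$

The surrogate may contain more noise than the true return, because (7d) need not be tight. We separate out the excess. Put

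$$X=R_I(v,\tau(v)),\qquad c_l^\pm=\big((\sigma_l^\pm)^{p_l}-\tau_l^\pm(v)^{p_l}\big)^{1/p_l},\qquad\Delta=\sum_l\eta_l\,(c_l^+Z_l''-c_l^-Z_l'''),$$

where $Z_l''$ and $Z_l'''$ are further independent copies of $Z_l$. By (3), $X+\Delta$ has the law of $R_I(v,\sigma)$, so

$$\mathbb P(X+\Delta<y)\le\epsilon+3\delta_1. \tag{10}$$

Given $\eta$, the variables $X$ and $\Delta$ are independent, and Lemma 2 gives $\mathbb P(\Delta\le0\mid\eta)\ge\theta$. Consequently,

$$\mathbb P(X+\Delta<y)\ge\mathbb P(X<y,\ \Delta\le0)\ge\theta\,\mathbb P(X<y).$$

Together with (8) and (10), this yields

$$\mathbb P(v^\top\tilde r<y)\le\frac{\epsilon+3\delta_1}{\theta}+\delta_1\le\frac\epsilon\theta+\delta,$$

which proves (a).

*The symmetric unimodal case.* The factors now have real characteristic functions, so Definition 1 forces $b_l=0$. Symmetric stable laws are unimodal, and sums of independent symmetric unimodal variables are symmetric unimodal (Wintner's theorems; see Dharmadhikari and Joag-Dev 1988). Given $\eta$, the variable $X_0=X-v^\top\tilde\mu$ is thus symmetric unimodal, and $\Delta$ is symmetric and independent of it.

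Suppose that $v^\top\mu<y$ for some value $\mu$ of $\tilde\mu$. Symmetry would give $\mathbb P(X+\Delta<y)\ge\frac12\mathbb P(\tilde\mu=\mu)\ge\epsilon+\delta$, contradicting (10). Hence $h=v^\top\tilde\mu-y\ge0$ almost surely.

Among closed intervals of a given length, a symmetric unimodal law gives the most mass to the centered one. Therefore

$$\mathbb P(X_0<-h\mid\eta)=\tfrac12\mathbb P(|X_0|>h\mid\eta)\le\tfrac12\mathbb P(|X_0+\Delta|>h\mid\eta)=\mathbb P(X_0+\Delta<-h\mid\eta).$$

Averaging over $\eta$ gives $\mathbb P(X<y)\le\mathbb P(X+\Delta<y)$. By (8) and (10), $\mathbb P(v^\top\tilde r<y)\le\epsilon+4\delta_1\le\epsilon+\delta$. $\square$

For Gaussian rewards, the replacement in Lemma 1 is exact with an empty head, and the quantile of the surrogate is explicit. No enumeration or sampling is then needed, and the construction reduces to the single program of Delage and Mannor.

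Part (b) gives an approximation scheme for models outside the radial and log-concave classes. Examples are independent Student posteriors with at least three degrees of freedom, and their linear images. The condition on the center is, up to $\delta$, the condition on mixing weights that Roy et al. (2026) use for their lower bound on cost.

If a risk level $\epsilon_0\in(\delta,1)$ must be met exactly, apply part (a) with $\epsilon=\theta(\epsilon_0-\delta)$. The resulting policy satisfies $\mathcal Y(\hat\pi,\epsilon_0)\ge y^*(\theta(\epsilon_0-\delta))$.

### 3.3. Complexity of the solution

Let the MDP data, the coefficients $\mu_l$ and $B_l$, the indices $p_l$ and $\epsilon$ be rational. We assume that sampled numbers can be read to any precision, and we count the lengths of their integer parts as input.

**THEOREM 2.** *For fixed $\mathcal F$, $\epsilon$ and $\delta$, and any $\zeta\in(0,1)$, one can compute a pair $(\hat\pi,\hat y)$ with the guarantees of Theorem 1, except that $\hat y\ge y^*(\epsilon)-\zeta$, in time polynomial in the input length, $\log(1/\zeta)$ and $\log(1/\gamma)$.*

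*Proof of Theorem 2.* Constraints (7b) and (7d) give a bound $\|u(v,\sigma)\|_1\le\bar u$ of polynomial length. Round the entries of each $\Xi_I^\nu$ to within $\zeta/(3\bar u)$. This changes the left side of (7e) by at most $\zeta/3$. The best program built from the rounded vectors and their patterns therefore has value at least $y^*(\epsilon)-\zeta/3$.

To list the patterns, add one linear form at a time and test each extension of each sign vector by linear programming. There are polynomially many sign vectors, since $m$ is constant.

After eliminating $y$, each program maximizes a concave piecewise linear function over the bounded convex set (7b)–(7d). Linear programming decides whether the polytope (7b)–(7c) is empty. If it is not, linear programming also finds its affine hull and a relative interior point of polynomial length. This point, together with $\sigma_l^\pm=\bar\sigma-1$, is the center of a relative ball of radius $2^{-\mathrm{poly}}$ inside the feasible set.

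The ellipsoid method then finds an almost feasible, almost optimal point in polynomial time (Grötschel et al. 1988, Section 4.3). A small step toward the center makes it exactly feasible, with total loss at most $\zeta/3$.

Finally, subtract $\zeta/3$ from the best value found, so that (7e) holds for the unrounded sample. The risk bounds in the proof of Theorem 1 used only feasibility and the size of $J$, so they still apply. $\square$

The degree of the polynomial is large. If the normalized factors have third absolute moments at most $\beta$, Appendix A gives $k=O((\beta d/\delta)^4)$. Theorem 2 establishes what is possible in polynomial time, and we do not claim that the enumeration is practical.

## 4. Computational limits under non-Gaussian reward uncertainty

The factor $1/\theta$ arose from the slack in (7d). The next theorem shows that it is inherent in the problem.

**THEOREM 3.** *Let $Z$ be as in (2) with $p$ rational, and let $\theta=\frac12-|b|/\boldsymbol\pi$. Fix $0<\epsilon\le\epsilon'<\min\{1,\epsilon/\theta\}$. Consider MDPs with mutually independent rewards, of which one takes at most two values and the others are multiples of copies of $Z$. It is NP-hard to distinguish*

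$$y^*(\epsilon)\ge1\qquad\text{from}\qquad y^*(\epsilon')\le\tfrac12.$$

*It is also NP-hard, given that $y^*(\epsilon)\ge1$, to find a policy with $\mathcal Y(\pi,\epsilon')\ge\frac12$.*

The proof is in Appendix C. It creates a bad regime, of probability slightly below $\epsilon/\theta$, in which the target can be reached only through a favorable fluctuation. A policy with a very dispersed return fails in about a fraction $\theta$ of that regime. A policy with little dispersion fails in almost all of it. Maximizing dispersion is norm maximization over a polytope, a problem known to be hard to approximate in general (Brieden 2002). We give a direct reduction for occupancy polytopes.

**COROLLARY 1.** *Let $\mathcal F$ be any family with $d\ge2$ and rational indices, and let $\epsilon<\theta$ be rational. Consider the task of finding, for a given $\zeta>0$, a policy with $\mathcal Y(\pi,\epsilon')\ge y^*(\epsilon)-\zeta$. It is solvable in randomized polynomial time for every $\epsilon'\in(\epsilon/\theta,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it is solvable in randomized polynomial time for no $\epsilon'\in[\epsilon,\epsilon/\theta)$.*

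*Proof of Corollary 1.* The first claim is Theorem 2. For the second, we embed the instances of Theorem 3 in $\mathcal F$. The stable rewards go in a block that attains the minimum in (5), with $\eta_l=1$. The two-valued reward goes in another block, with $B_l=0$ and $\eta_l\in\{0,1\}$. All other blocks are zero. $\square$

For Gaussian $Z$, the hard instances are mixtures of two Gaussian laws with the same diagonal covariance. One weight can be taken just below $2\epsilon$, so the constant $2$ in the hypothesis of Theorem 1(b) is also sharp. When $\epsilon>1/2$, the proof needs no two-valued reward. The restriction $\epsilon\le1/2$ in the theorem of Delage and Mannor is therefore necessary even for approximation.

Independence alone permits no guarantee at all.

**PROPOSITION 1.** *Fix rational numbers $0<\epsilon\le\epsilon'<1$. For each of the following classes of independent rewards, there is a constant $y_0$ such that it is NP-hard to distinguish $y^*(\epsilon)\ge y_0$ from $y^*(\epsilon')\le y_0-1$:*

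*(a) rewards that take at most two values, with unrestricted probabilities;*

*(b) multiples of copies of a positive stable variable of index $1/2$.*

Thus neither the common function $\omega$ nor the restriction on the indices can be dropped from Definition 2. The proof is in Appendix D.

## 5. Conclusion

We extended the convex reduction of the percentile criterion from Gaussian rewards to factor models and their mixtures, allowing skewed, discrete and heavy-tailed components. The optimal percentile can be reached in polynomial time if the risk level is multiplied by any constant above $1/\theta$, and doing so with a constant below $1/\theta$ is NP-hard. This threshold is $2$ for finite variance and $p/(p-1)$ for one-sided power tails.

Our results assume known transitions and leave the boundary case $\epsilon'=\epsilon/\theta$ open. We also do not know whether the degree of the running time can be made independent of $\delta$.

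## Appendix A: Proof of Lemma 1

Using some summands to smooth the others goes back to Kolmogorov's uniform limit theorems. We need the Kolmogorov–Rogozin inequality (see Petrov 1995, Chapter 2): there is an absolute constant $C_0$ such that, for independent $X_i$ and $\lambda\ge1$,

$$Q\Big(\sum_iX_i,\ \lambda\Big)\le C_0\,\lambda\,\Big(\sum_i\big(1-Q(X_i,1)\big)\Big)^{-1/2}. \tag{11}$$

If $w_j=0$ for all $j\notin I$, there is nothing to prove. Otherwise, rescale so that $\max_{j\notin I}|w_j|=1$. Then $|w_i|\ge1$ for $i\in I$. Write

$$H=\sum_{i\in I}w_i\xi_i,\qquad T=\sum_{j\notin I}w_j\xi_j,\qquad T'=\sum_{j\notin I}w_jZ^{(j)},\qquad\tau^p=\sum_{j\notin I}|w_j|^p.$$

Choose $t_0\in(0,1]$ with $\omega(t_0)\le\frac14$, and let $0<t_1\le t_0$. Since $e^{-x}\le1-x/2$ on $[0,1]$, every factor satisfies

$$|\varphi_{\xi_i}(t)|\le1-|t|^p/4\le e^{-|t|^p/4}\qquad(|t|\le t_0). \tag{12}$$

The same bound holds for $Z$.

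**STEP 1. The large terms are spread out.** Suppose that an interval of length one and midpoint $z$ has probability $x$ under $\xi_i$. Then

$$1-\frac{t_0^2}4\ \ge\ |\varphi_{\xi_i}(t_0)|\ \ge\ \mathbb E\cos\big(t_0(\xi_i-z)\big)\ \ge\ x\cos\frac{t_0}2-(1-x)\ \ge\ 1-\frac{t_0^2}8-2(1-x).$$

Hence $1-Q(\xi_i,1)\ge t_0^2/16$. The same holds for $w_i\xi_i$ when $|w_i|\ge1$. Inequality (11) now gives

$$Q(H,1/t_1)\le\frac{4C_0}{t_0t_1\sqrt k}. \tag{13}$$

**STEP 2. Smoothing costs little.** Let $K$ be independent of all other variables, with density $\frac3{8\boldsymbol\pi}\big(\frac{\sin(x/4)}{x/4}\big)^4$. Its characteristic function vanishes outside $[-1,1]$, and $\mathbb EK^2=12$. Conditioning on $T$ and $K$ gives

$$d_K(H+T,\ H+T+K/t_1)\le\mathbb E\,Q(H,|K|/t_1)\le(1+\mathbb E|K|)\,Q(H,1/t_1)\le\tfrac92\,Q(H,1/t_1).$$

The same bound holds with $T'$ in place of $T$.

**STEP 3. The smoothed sums are close.** Let $|t|\le t_1$. Replace the factors of $T$ one at a time, using Definition 1 for the replaced factor and (12) for the others. This gives

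$$|\varphi_T(t)-\varphi_{T'}(t)|\le\sum_{j\notin I}|w_jt|^p\,\omega(t_1)\,e^{-(\tau^p-|w_j|^p)|t|^p/4}\le e^{1/4}\omega(t_1)\,|\tau t|^pe^{-|\tau t|^p/4}.$$

By Fourier inversion, the Kolmogorov distance between $H+T+K/t_1$ and $H+T'+K/t_1$ is at most

$$\frac1{2\boldsymbol\pi}\int_{-t_1}^{t_1}\frac{|\varphi_T(t)-\varphi_{T'}(t)|}{|t|}\,dt\le\frac{4e^{1/4}}{\boldsymbol\pi p}\,\omega(t_1)\le2\omega(t_1).$$

Combining the three steps,

$$d_K(H+T,\ H+T')\le2\omega(t_1)+\frac{36C_0}{t_0t_1\sqrt k}.$$

Choose $t_1$ with $\omega(t_1)\le\delta'/4$, and then any $k\ge\big(72C_0/(t_0t_1\delta')\big)^2$. $\square$

## Appendix B: Proof of Lemma 2

We move the inversion integral onto the curve where the characteristic exponent is real. Kwaśnicki (2019) developed this contour for Lévy processes with completely monotone jumps. We verify directly the properties that we need.

The claim is trivial if $\Delta=0$. Otherwise, (2) gives $\varphi_\Delta(e^x)=e^{-F(x)}$ for real $x$, where $F$ is the entire function

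$$F(z)=\sum_jc_j\,e^{p_j(z-ib_j)},\qquad c_j>0.$$

Here $j$ runs over the nonzero terms of $\Delta$, and each pair $(p_j,b_j)$ is one of the pairs $(p_l,\pm b_l)$. Let $\bar b=\max_j|b_j|<\boldsymbol\pi/2$. It suffices to prove that $\mathbb P(\Delta>0)\le\frac12+\bar b/\boldsymbol\pi$.

**STEP 1. The curve.** Fix one pair $(p,b)$. For $|y|<\boldsymbol\pi/2$ we have $|p(y-b)|<\boldsymbol\pi$, so $\sin(p(y-b))$ has the sign of $y-b$. The derivative of $\sin(p(y-b))/\cos y$ is $G(y)/\cos^2y$, where

$$G(y)=p\cos(p(y-b))\cos y+\sin(p(y-b))\sin y,\qquad G'(y)=(1-p^2)\sin(p(y-b))\cos y.$$

Thus $G$ increases strictly up to $b$ and decreases strictly afterwards. Also, $G(\pm\boldsymbol\pi/2)=\sin(p(\boldsymbol\pi/2\mp b))\ge0$. Hence $G>0$ on the open interval.

It follows that $\operatorname{Im}F(x+iy)/\cos y$ has a positive derivative in $y$. It is nonpositive at $y=-\bar b$ and nonnegative at $y=\bar b$. It therefore has a unique zero $y(x)\in[-\bar b,\bar b]$, which is smooth in $x$ by the implicit function theorem. At this zero, $\operatorname{Re}F'=\partial_y\operatorname{Im}F>0$.

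The function $\lambda(x)=F(x+iy(x))$ is real. From $\lambda'=F'\cdot(1+iy')$ we get $\operatorname{Re}F'=\lambda'/(1+y'^2)$, so $\lambda'>0$. Clearly $\lambda(x)\to0$ as $x\to-\infty$.

**STEP 2. Growth between the real axis and the curve.** Let $\psi=\min_j(p_j-1)(\boldsymbol\pi/2-\bar b)>0$. For $|y|\le\bar b$, the $j$th term of $e^{-iy}F(x+iy)$ has argument $(p_j-1)y-p_jb_j$. By (2), its absolute value is at most

$$(p_j-1)\bar b+\boldsymbol\pi-\frac{p_j\boldsymbol\pi}2\le\frac{\boldsymbol\pi}2-\psi.$$

Consequently, $|F(x+iy)|\ge\sin\psi\sum_jc_je^{p_jx}$ and $|\arg F(x+iy)-y|\le\boldsymbol\pi/2-\psi$.

If $0\le y\le y(x)$, then $\operatorname{Im}F\le0$, which forces $\arg F\in[-\boldsymbol\pi/2+\psi,\,0]$. If $y(x)\le y\le0$, then likewise $\arg F\in[0,\,\boldsymbol\pi/2-\psi]$. In both cases,

$$\operatorname{Re}F(x+iy)\ge\sin^2\psi\,\sum_jc_je^{p_jx}. \tag{14}$$

In particular, $\lambda(x)\to\infty$ as $x\to\infty$. So $\lambda'e^{-\lambda}$ is a probability density on $\mathbb R$.

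**STEP 3. Inversion.** The inversion formula, with the substitution $t=e^x$, gives

$$\boldsymbol\pi\Big(\mathbb P(\Delta>0)-\frac12\Big)=\int_0^\infty\frac{\operatorname{Im}\varphi_\Delta(t)}t\,dt=\lim_{M\to\infty}\operatorname{Im}\int_{-M}^Me^{-F(x)}\,dx.$$

By Cauchy's theorem, we may replace $[-M,M]$ by the curve $x+iy(x)$ together with two vertical segments. On the left segment, $F\to0$ uniformly, so its contribution to the imaginary part is $y(-M)+o(1)$. The right segment contributes $o(1)$, by (14). After integration by parts, the curve contributes

$$\int_{-M}^Me^{-\lambda}y'\,dx=-y(-M)+o(1)+\int_{-M}^My\,\lambda'e^{-\lambda}\,dx.$$

Adding the three contributions,

$$\boldsymbol\pi\Big(\mathbb P(\Delta>0)-\frac12\Big)=\int_{\mathbb R}y(x)\,\lambda'(x)e^{-\lambda(x)}\,dx\le\bar b.\qquad\square$$

## Appendix C: Proof of Theorem 3

We reduce from the following problem.

**Label Cover.** An instance consists of a biregular bipartite graph $(U,V,E)$, label sets $A$ and $L$, and a map $f_e:A\to L$ for each edge. A labeling assigns $a_i\in A$ to each $i\in U$ and $\ell_j\in L$ to each $j\in V$. It satisfies the edge $e=(i,j)$ if $f_e(a_i)=\ell_j$. The *value* of the instance is the largest fraction of edges that a labeling satisfies. For every $\kappa\in(0,1)$, it is NP-hard to distinguish value $1$ from value at most $\kappa$ (Arora et al. 1998, Raz 1998; see Feige 1998 for the regular form).

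**STEP 1. The MDP.** Fix any rational $\alpha\in(0,1)$. The states are the elements of $U$, the elements of $V\times L$, and an absorbing state $s_\infty$. The action set is $A$, and the initial state is uniform on $U$. Under action $a$ in state $i\in U$, a uniformly random edge $e=(i,j)$ at $i$ is drawn, and the process moves to $(j,f_e(a))$. From $V\times L$, every action leads to $s_\infty$.

By biregularity, the vertex $j$ visited at time one is uniform on $V$. Let $z_\pi(j,\ell)$ be the conditional probability of label $\ell$ given $j$. The occupancy of $(j,\ell)$ is $\alpha z_\pi(j,\ell)/|V|$, and that of $s_\infty$ is $\alpha^2/(1-\alpha)$.

**STEP 2. Policies and labelings.** Define

$$g(\pi)=\frac1{|V|}\sum_{j\in V}\max_\ell z_\pi(j,\ell),$$

which is computable in polynomial time. Give each $j$ a maximizing label, and draw each $a_i$ from $\pi(i,\cdot)$. The expected fraction of satisfied edges is $g(\pi)$. Hence $g(\pi)$ is at most the value of the instance.

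If the value is $1$, the policy $\pi_0$ that plays a satisfying labeling makes every $z_{\pi_0}(j,\cdot)$ a unit vector. Thus $\|z_{\pi_0}\|_p^p=|V|$. For every policy, Jensen's inequality and $0<p-1\le1$ give

$$\|z_\pi\|_p^p\le\sum_j\big(\max_\ell z_\pi(j,\ell)\big)^{p-1}\le|V|\,g(\pi)^{p-1}. \tag{15}$$

**STEP 3. The rewards.** Replacing $Z$ by $-Z$ if necessary, assume that $\mathbb P(Z\le0)=\theta$. Choose the following rational constants, in order.

1. Choose $h\in(\epsilon',1]$ with $h\theta<\epsilon$. This is possible by the hypothesis on $\epsilon'$, and $h=1$ is allowed if $\epsilon>\theta$.
2. Choose $M>0$ so large that $h\,\mathbb P(Z<1/M)<\epsilon$.
3. Choose $\Lambda>1$ so large that $h\,\mathbb P(Z<1/M)+\mathbb P\big(Z<(1-\Lambda)/(2M)\big)\le\epsilon$.
4. Choose $\kappa\in(0,1)$ so small that $h\,\mathbb P\big(Z<1/(4M\kappa^{1-1/p})\big)>\epsilon'$.

These constants do not depend on the instance. Given a Label Cover instance for this $\kappa$, compute a rational $c$ with $M\le c|V|^{1/p}\le2M$.

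States in $U$ have reward zero. State $(j,\ell)$ has reward $(c|V|/\alpha)Z_{j,\ell}$, where the $Z_{j,\ell}$ are independent copies of $Z$. State $s_\infty$ has reward $(1-\alpha)\alpha^{-2}\Lambda\eta$, where $\eta\in\{0,1\}$ is independent of them and $\mathbb P(\eta=0)=h$. The construction takes polynomial time. By (3),

$$R(\pi)\overset d=\Lambda\eta+\sigma_\pi Z,\qquad\sigma_\pi=c\,\|z_\pi\|_p.$$

**STEP 4. Instances of value one.** Here $\sigma_{\pi_0}\in[M,2M]$, so

$$\mathbb P(R(\pi_0)<1)\le h\,\mathbb P(Z<1/M)+\mathbb P\big(Z<(1-\Lambda)/(2M)\big)\le\epsilon.$$

Thus $y^*(\epsilon)\ge1$.

**STEP 5. Policies with $g(\pi)\le\kappa$.** By (15), $\sigma_\pi\le2M\kappa^{1-1/p}$. Therefore

$$\mathbb P\big(R(\pi)<\tfrac12\big)\ge h\,\mathbb P\big(Z<1/(2\sigma_\pi)\big)>\epsilon',$$

and so $\mathcal Y(\pi,\epsilon')<\frac12$. If the instance has value at most $\kappa$, this applies to every policy, which proves the first claim.

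For the second claim, run a proposed algorithm and test whether its output satisfies $g(\pi)>\kappa$. On instances of value $1$, the test succeeds by Steps 4 and 5. On instances of value at most $\kappa$, it fails by Step 2. $\square$

## Appendix D: Proof of Proposition 1

We use the MDP of Appendix C, with zero reward outside $V\times L$. In each case it suffices to compare $\pi_0$ with the policies that satisfy $g(\pi)\le\kappa$.

(a) Independently, give each state $(j,\ell)$ the reward $-2|L||V|/\alpha$ with probability $\epsilon/|V|$, and zero otherwise. The policy $\pi_0$ visits only $|V|$ of these states, so $\mathcal Y(\pi_0,\epsilon)\ge0$ by a union bound.

Call $(j,\ell)$ *heavy* for $\pi$ if $z_\pi(j,\ell)\ge1/(2|L|)$. A loss at any heavy state forces $R(\pi)\le-1$. For each $j$, the heavy labels carry at least half of the mass. By Jensen's inequality, the number of heavy states is therefore at least

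$$\sum_j\frac1{2\max_\ell z_\pi(j,\ell)}\ge\frac{|V|}{2g(\pi)}.$$

If $g(\pi)\le\kappa$, then $\mathbb P(R(\pi)>-1)\le e^{-\epsilon/(2\kappa)}$. For small $\kappa$ this is below $1-\epsilon'$, so $\mathcal Y(\pi,\epsilon')\le-1$. Take $y_0=0$.

(b) Let $W$ be positive stable of index $1/2$, with quantile function $F_W^{-1}$. Independent copies satisfy $\sum_ic_iW_i\overset d=(\sum_i\sqrt{c_i})^2W$ for $c_i\ge0$. Give state $(j,\ell)$ the reward $-W_{j,\ell}/(\alpha|V|)$. Then $R(\pi)\overset d=-\sigma_\pi W$, where

$$\sqrt{\sigma_\pi}=\frac1{|V|}\sum_{j,\ell}\sqrt{z_\pi(j,\ell)}\ \ge\ \frac1{|V|}\sum_j\big(\max_\ell z_\pi(j,\ell)\big)^{-1/2}\ \ge\ g(\pi)^{-1/2}.$$

Since $\sigma_{\pi_0}=1$, we have $\mathcal Y(\pi_0,\epsilon)=-F_W^{-1}(1-\epsilon)$, which we take as $y_0$. If $g(\pi)\le\kappa$, then $\mathcal Y(\pi,\epsilon')\le-F_W^{-1}(1-\epsilon')/\kappa$. This is at most $y_0-1$ for small $\kappa$. $\square$
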